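# A short proof of the belief propagation formula for the permanent and of its loop series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the exact relation, due to Watanabe and Chertkov, between the permanent of a non-negative matrix $P$ and its Belief Propagation (BP) estimate $Z_{BP}$. If $\beta$ is a non-integer solution of the BP equations, then the ratio $\mathrm{Perm}(P)/Z_{BP}$ and the Loop Series both equal $\mathrm{Perm}(\beta_{ij}(1-\beta_{ij}))/\prod_{i,j}(1-\beta_{ij})$. We obtain the statement about the ratio from one directional derivative of the Bethe Free Energy. We obtain the statement about the series from one average over a random subgraph with independent edges. The argument needs no graph $\zeta$-function, no determinant and no result of the Loop Calculus. The loop expansion of the permanent follows as a corollary.

## 1. Introduction

The permanent of a non-negative $N\times N$ matrix $P$ is the total weight of the perfect matchings in a bipartite graph. Computing it is $\#P$-hard [1], and Belief Propagation (BP) was proposed in [2, 3] as a fast approximation. BP returns a doubly stochastic matrix $\beta$ of approximate edge marginals, together with an estimate $Z_{BP}$. The Loop Calculus of Chertkov and Chernyak [4] writes the multiplicative error of this estimate as a signed sum over subgraphs, the Loop Series (LS) $z_{LS}$.

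Watanabe and Chertkov [5] discovered that this sum is, up to an explicit factor, another permanent. Their main result (theorems 3 and 5 of [5]) is

$$
\frac{\mathrm{Perm}(P)}{Z_{BP}}=\frac{\mathrm{Perm}(W)}{Q}=z_{LS},
\qquad W_{ij}\equiv\beta_{ij}(1-\beta_{ij}),\quad Q\equiv\prod_{i,j}(1-\beta_{ij}).
\tag{1}
$$

The formula links Schrijver's inequality $\mathrm{Perm}(W)\ge Q$ [6] with Gurvits' bound $\mathrm{Perm}(P)\ge Z_{BP}$ [7]. For upper bounds on the same ratio see [8, 9].

Two derivations are given in [5]. The direct one proves the first equality in (1). It expresses $Z_{BP}$ through the Lagrange multipliers of the BP equations, does the same for $\mathrm{Perm}(P)/\mathrm{Perm}(W)$, and eliminates the multipliers. The later proofs known to us, [10, appendix B.1] and [11, appendix B], follow this scheme. To reach $z_{LS}$ by this route, one must also invoke the general theorem of [4] and work out its vertex weights for matchings, as in [11, section 4]. The other derivation proves the second equality. It combines the Ihara–Bass formula for the graph $\zeta$-function, a multivariate version of that formula, and the Godsil–Gutman representation of the permanent.

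**Our results.** We prove both equalities in (1) from the definitions, which are collected in sections 2 and 3. (i) Subsection 4.1 shows that the first equality, taken term by term, says that the Bethe Free Energy has zero slope towards each perfect matching. One derivative thus replaces the two evaluations and the elimination. The direct proof in [5] is already only a few lines long and rests on the same cancellation, so the saving here is modest. (ii) The main simplification concerns the second equality, proved in subsection 4.2. The three determinant identities, or alternatively the Loop Calculus, are replaced by the fact that a Bernoulli variable with mean $b$ has variance $b(1-b)$. (iii) Section 5 identifies the earlier ideas on which the proofs draw, and section 6 lists two remaining questions.

## 2. Background (I): Perfect Matchings and the Bethe Free Energy

Let $G=(V,E)$ be the bipartite graph whose vertices are the $N$ rows and the $N$ columns of $P$, with an edge $e=(i,j)$ whenever $P_{ij}>0$. Matrices that vanish outside $E$ are identified with vectors indexed by $E$. For such a vector $x$ put

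$$
q_v(x)\equiv\sum_{e\ni v}x_e\qquad(v\in V).
$$

A set of edges is identified with its indicator vector, so that $q_v$ is its degree at $v$. A perfect matching is a vector $\sigma\in\{0,1\}^E$ with $q_v(\sigma)=1$ for all $v$. For any matrix $A$ vanishing outside $E$,

$$
\mathrm{Perm}(A)=\sum_\sigma A^\sigma,\qquad A^\sigma\equiv\prod_{e\in\sigma}A_e,
$$

where $\sigma$ runs over the perfect matchings.

A matrix of beliefs $\beta$, vanishing outside $E$, is called *interior* (or non-integer) if

$$
0<\beta_e<1\quad(e\in E),\qquad q_v(\beta)=1\quad(v\in V).
\tag{2}
$$

With $W$ and $Q$ as in (1), its Bethe Free Energy (BFE) is

$$
\mathcal F(\beta)\equiv\sum_{e\in E}\Big(\beta_e\ln\frac{\beta_e}{P_e}-(1-\beta_e)\ln(1-\beta_e)\Big)
=\sum_{e\in E}\beta_e\ln\frac{W_e}{P_e}-\ln Q .
\tag{3}
$$

Differentiating the first expression gives

$$
\frac{\partial\mathcal F}{\partial\beta_e}=\ln\frac{W_e}{P_e}+2 .
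\tag{4}
$$

An interior $\beta$ is *stationary* if the derivative of $\mathcal F$ vanishes along every direction $d$ that preserves the row and column sums, that is, with $q_v(d)=0$ for all $v$. Every interior local minimum is stationary. The BP estimate at a stationary point is $Z_{BP}\equiv\exp(-\mathcal F(\beta))$.

**Remark 1.** In [5] stationarity is written in Lagrange form, as the BP equations $W_{ij}=P_{ij}\exp(\mu_i+\mu_j)$ for a doubly stochastic $\beta$, with one multiplier for each row and each column. Our setting includes every solution for which (1) is defined, namely every solution with no entry equal to $1$. Indeed, such a solution vanishes exactly where $P$ does, so it satisfies (2). By (4), the derivative along a direction $d$ as above is $\sum_v(\mu_v+1)q_v(d)=0$. The temperature $T$ of [5] is absorbed by taking $P_{ij}=p_{ij}^{1/T}$ and measuring $\mathcal F$ in units of $T$.

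## 3. Background (II): Generalized Loops

A *generalized loop* is a non-empty set $C\subseteq E$ in which no vertex has degree one. For an interior $\beta$, the LS is

$$
z_{LS}\equiv1+\sum_C r_C,\qquad
r_C\equiv\prod_{v:\,q_v(C)>0}\big(1-q_v(C)\big)\prod_{e\in C}\frac{\beta_e}{1-\beta_e},
$$

with $C$ running over the generalized loops. The factor $1-q_v$ equals $1$ at degree zero and $0$ at degree one. We may therefore let the product run over all vertices and the sum over all edge sets, the empty set supplying the leading $1$:

$$
z_{LS}=\sum_{C\subseteq E}\ \prod_{v\in V}\big(1-q_v(C)\big)\prod_{e\in C}\frac{\beta_e}{1-\beta_e}.
\tag{5}
$$

We use (5) only as a definition, and assume no relation between $z_{LS}$ and $P$.

## 4. Permanent Formula from a Derivative and an Average

Each of the two subsections proves one equality in (1). Neither proof uses the other.

### 4.1. The ratio $\mathrm{Perm}(P)/Z_{BP}$ from a derivative

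**Theorem 1** ([5, theorem 3]). *At every interior stationary point $\beta$ of the BFE, and hence for every non-integer solution of the BP equations,*

$$
\mathrm{Perm}(P)/Z_{BP}=\mathrm{Perm}(W)/Q .
$$

**Proof.** Let $\sigma$ be a perfect matching, and differentiate $\mathcal F$ along $\sigma-\beta$. This direction has zero row and column sums, so the derivative vanishes and the constant $2$ in (4) drops out. By (3),

$$
0=\sum_{e\in E}(\sigma_e-\beta_e)\ln\frac{W_e}{P_e}
=\ln\frac{W^\sigma}{P^\sigma}-\mathcal F(\beta)-\ln Q .
$$

Thus $P^\sigma/Z_{BP}=W^\sigma/Q$. Sum over $\sigma$. ∎

### 4.2. LS as an average over random subgraphs

**Theorem 2** ([5, theorem 5]). *For every interior $\beta$, stationary or not,*

$$
z_{LS}=\mathrm{Perm}(W)/Q .
$$

**Proof.** Keep each edge $e$ independently with probability $\beta_e$. Let $\xi\in\{0,1\}^E$ be the resulting subgraph, and let $\langle\cdot\rangle$ denote expectation. A given set $C$ occurs with probability $Q\prod_{e\in C}\beta_e/(1-\beta_e)$. Hence (5) and the constraints $q_v(\beta)=1$ give

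$$
Q\,z_{LS}=\Big\langle\prod_{v\in V}\big(1-q_v(\xi)\big)\Big\rangle
=\Big\langle\prod_{v\in V}\ \sum_{e\ni v}(\beta_e-\xi_e)\Big\rangle .
\tag{6}
$$

Multiply out the last product. A term is obtained by letting every vertex choose one of its edges. If some edge $e$ is chosen by just one of its two ends, the term has mean zero, because $\beta_e-\xi_e$ has mean zero and is independent of the other factors. In the remaining terms every chosen edge is chosen by both ends. These terms correspond one-to-one to the perfect matchings $\sigma$, so

$$
Q\,z_{LS}=\sum_\sigma\prod_{e\in\sigma}\big\langle(\beta_e-\xi_e)^2\big\rangle
=\sum_\sigma\prod_{e\in\sigma}\beta_e(1-\beta_e)=\mathrm{Perm}(W).\qquad∎
$$

This completes the proof of (1). In particular we recover the loop expansion, which [5] obtains by specializing the general theory of [4].

**Corollary 3.** *For every non-integer solution of the BP equations, $\mathrm{Perm}(P)=Z_{BP}\,z_{LS}$.*

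**Remark 2.** Neither proof needs $G$ to be bipartite. In the first, $q_v(d)=0$ for all $v$ still implies $\sum_e d_e=\frac12\sum_v q_v(d)=0$. The second uses only that an edge has two distinct ends. Reading $\mathrm{Perm}$ as the weighted sum over perfect matchings, we obtain the extension to arbitrary graphs that was noted in [5] and written out in [11].

**Example 1.** Let $P$ be the $3\times3$ matrix of ones, for which $\beta_e=1/3$ is stationary. Then $W_e=2/9$, $Q=(2/3)^9$ and $Z_{BP}=64/27$, so both sides of theorem 1 equal $81/32$. The generalized loops of $K_{3,3}$ are as follows.

| Loop $C$ | Number | $r_C$ |
|---|---|---|
| 4-cycle | 9 | $1/16$ |
| 6-cycle | 6 | $1/64$ |
| $K_{2,3}$ | 6 | $-1/16$ |
| $K_{3,3}$ less two disjoint edges | 18 | $1/32$ |
| $K_{3,3}$ less one edge | 9 | $1/16$ |
| $K_{3,3}$ | 1 | $1/8$ |

They give $z_{LS}=(32+18+3-12+18+18+4)/32=81/32$, in agreement with theorem 2.

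## 5. Relation to Earlier Arguments

The statements in section 4 are known, and our contribution lies in the proofs.

The termwise identity $P^\sigma=Z_{BP}W^\sigma/Q$ in the first proof is the matching case of the reparameterization property of BP fixed points, due to Wainwright, Jaakkola and Willsky [12]. The second form of the BFE in (3) already appears in the direct proof of [5]. Subsection 4.1 reads the identity off from stationarity without passing through the multipliers.

The closest precedent for the second proof is the derivation of loop series by Sudderth, Wainwright and Willsky [13]. They also average over independent variables with the BP marginals, and use the vanishing of first central moments. In their argument the random outcomes are the states of the model, and the surviving terms of the expansion are the loops. In (6) the roles are exchanged: the loops are the outcomes, and the perfect matchings are the surviving terms. This exchange is what sums the series, and it explains $W$ as a matrix of variances.

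Extracting matchings from a product of centred random variables is itself a classical device. It underlies Wick's formula, the Godsil–Gutman estimator [14], and the Gaussian representation of monomer-dimer models used in [15]. The step that we have not found in the literature is (6), which shows that double stochasticity makes the LS an average of exactly this kind.

Finally, sums of the form (5) with equal edge weights were related to monomer-dimer partition functions by Nagle [16] for regular graphs, and by Watanabe and Fukumizu [17] for general graphs.

## 6. Path Forward

Two questions remain. (1) By (6), Schrijver's inequality says that $\langle\prod_v(1-q_v(\xi))\rangle$ is at least the probability that $\xi$ is empty. A direct proof of this would answer a question raised in [11]. It would have to use bipartiteness, since the average is zero for two disjoint triangles with $\beta_e=1/2$. (2) When the BFE is minimized at a point with some $\beta_e=1$, both $\mathrm{Perm}(W)$ and $Q$ vanish and (1) is undefined. It would be useful to have an equally simple description of the BP error in that regime.
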